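# Sharp Margin Thresholds for Length Generalization from Random Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Gupta, and Kumar showed that a single attention head length-generalizes on a sparse task if it has a nearly maximal margin on random restrictions of long inputs. Shortening the input by a factor $c$ then costs a factor $O(c)$ in error probability. We determine how far this guarantee can be improved for one-layer attention-only transformers with $H$ heads, in the worst case over tasks, distributions, and weights.

Let $c\ge2$ be an integer, and normalize margins to be at most $1$. Below margin $\frac{c-1}{c+1}$ the cost is unbounded. From margin $\frac{c-1}{c}$ on, it is exactly $c$ for any number of heads. Strictly between these thresholds it is $c$ for one head, but grows as $e^{(I+o(1))H}$ with the number of heads, and we find the rate $I>0$ in closed form. For margin $1-\kappa/c$, with $1<\kappa<2$ fixed and $c\to\infty$, the linear bound survives up to an explicit constant times $c\ln c$ heads and no further. Finally, when the tokens that determine the answer receive vanishing attention, the margin threshold tends to $0$ for one head and to $\frac12(1-1/\sqrt c)$ for three or more.

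## 1 Introduction

A model trained on short inputs can fail on long ones. Awasthi, Gupta, and Kumar (2025), henceforth AGK, propose a remedy for *sparse* tasks, in which a few *anchor* tokens determine the answer. One draws a long input, keeps its anchors, keeps every other token with probability $1/c$, and trains on the result.

Their theorem concerns one attention head with value matrix $V$. Suppose the margin on these restrictions exceeds $2\|V\|(1-\frac1{4c})$, except with probability $\varepsilon$. Then the error on long inputs is at most $2c\varepsilon$. The bound does not depend on the alphabet, the dimension, or the key and query matrices.

The margin requirement is severe, however, and AGK suggest as a rule of thumb that a much smaller margin suffices on typical instances. Their theorem also covers only one head, whereas their experiments use sixteen. We ask what margin is necessary, what factor is lost in the error, and how both depend on the number of heads.

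**Our results.** We consider one-layer attention-only models with a single output token, and an integer $c\ge2$. Margins are normalized so that AGK's requirement reads $g>1-\frac1{4c}$.

1. For one head, the threshold is $\frac{c-1}{c+1}$. At or above it, the worst-case loss is exactly $c$. Below it, a model can be wrong on every long input while failing on an exponentially small fraction of restrictions (Theorem 3.1).

2. For many heads there is a second threshold, $\frac{c-1}{c}$. At or above it the loss is still exactly $c$. Between the two thresholds the loss is exponential in $H$, and we determine the exponent (Theorem 3.3). This is our main result. The extremal model combines one diffuse head with $H-1$ sharply focused ones.

3. For one head whose anchors receive an $O(1/N)$ share of the attention on inputs of length $N$, AGK's rule of thumb holds as an upper bound, up to the factor $c$. For three or more heads, the same assumption requires a constant margin. The threshold for vanishing anchor attention is exactly $\frac12(1-1/\sqrt c)$ (Theorem 3.7).

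For example, at $c=5$, AGK require margin $0.95$. The exact requirement is $2/3$ for one head, and $0.8$ for a bound that is independent of the number of heads. We also record two simple limitations. AGK's hypothesis cannot be met if three labels each have probability above $\varepsilon$, which our normalization repairs. With two layers, no margin short of the maximum suffices.

Section 2 sets up the problem. Section 3 states the theorems and proves their upper bounds. Section 4 gives the matching examples, and Section 5 concludes.

### 1.1 Related Work

**Theoretical Work.** Huang et al. (2025) prove length generalization in the limit. Izzo et al. (2025) bound the training length at which agreement on short inputs forces approximate agreement on long ones, in terms of weight norms and alphabet size. Yang et al. (2026) show that no computable bound exists in general. Henry et al. (2026) trade the number of training strings against their length, and Golowich et al. (2025) obtain guarantees from sparsity and position coupling. These works use different hypotheses from ours. For margins on random restrictions, the best previous bound we know is AGK's, and we know of no previous lower bound. The dilution of attention used in our simplest example is well known (Veličković et al., 2025).

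**Anti-Concentration.** Our one-head bound reduces to showing that a weighted Bernoulli$(p)$ sum reaches its mean with probability at least $p$. For integer $1/p$ this follows from a classical partition argument (Bier and Manickam, 1987). Milojević and Sudakov (2026) connected the general question to the Manickam–Miklós–Singhi conjecture, which has since been proved (Fan and Chen, 2026; see also Liu, 2026).

Several heads give a sum of ratios, and the sharp bound no longer follows from an inequality for one linear form. The new step is to show that conditioning favorably on one position per head always suffices. We use size biasing (Arratia et al., 2019), the self-bounding property of submodular functions (Vondrák, 2010), and a standard change of measure.

## 2 A Framework for Error Amplification

Let $f:\Sigma^*\to\Gamma$ be a task on finite alphabets. The model has unit encoder vectors $e_\sigma$, unit decoder vectors $d_j$, and heads $(K_h,Q_h,V_h)$ for $h\in[H]$. On input $x\circ\bot$ it computes

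$$z(x)=\sum_{h=1}^H\frac{\sum_i w_h(x_i)\,V_he_{x_i}}{\sum_i w_h(x_i)},\qquad w_h(\sigma)=\exp\langle K_he_\sigma,Q_he_\bot\rangle,$$

and outputs $\arg\max_j\langle z(x),d_j\rangle$. The case $H=1$ is AGK's model.

### 2.1 Modeling Restrictions and Margins

**Definition 2.1** (Sparsity and Perturbation; AGK). The task is *$s$-sparse* if each input $x$ has an *anchor set* $A(x)$ of $s\ge1$ positions such that every subsequence containing them has the same label as $x$. The *$(N,n)$-perturbation* of a distribution $\mathcal D_N$ on $\Sigma^N$ draws $x\sim\mathcal D_N$, keeps $A(x)$, and keeps each other position independently with probability $p=n/(N-s)$. We call the result $\tilde x$.

We write $c=1/p$. Unless stated otherwise, $c\ge2$ is an integer.

**Definition 2.2** (Normalized Margin). Let $\Lambda_h=\max_{\sigma,j,j'}\langle V_he_\sigma,d_j-d_{j'}\rangle$, and assume $\Lambda=\sum_h\Lambda_h>0$. Define

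$$\operatorname{mar}(x)=\frac1\Lambda\min_{j\ne f(x)}\langle z(x),d_{f(x)}-d_j\rangle\in[-1,1].$$

**Definition 2.3** (Amplification). For $0\le g<1$, let $\operatorname{Amp}_H(c,g)$ be the least $C\in[0,\infty]$ such that

$$\Pr_{x\sim\mathcal D_N}[\operatorname{mar}(x)\le0]\le C\cdot\Pr[\operatorname{mar}(\tilde x)\le g]$$

for all sparse tasks, distributions, $H$-head models, and lengths with $(N-s)/n=c$. For $\omega>0$, define $\operatorname{Amp}^\omega_H(c,g)$ in the same way, restricted to instances in which every head gives $A(x)$ at most an $\omega$ share of its attention, for every $x$ in the support of $\mathcal D_N$.

AGK prove that $\operatorname{Amp}_1(c,g)\le2c$ for $g>1-\frac1{4c}$, with $2\|V\|$ in place of $\Lambda$. All our theorems also hold with $2\sum_h\|V_h\|$ in place of $\Lambda$. The upper bounds transfer because $\Lambda\le2\sum_h\|V_h\|$, and the lower bounds transfer as explained in Section 4.1. We prefer $\Lambda$ for the following reason.

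**Proposition 2.4** (Three Labels). *Suppose three labels each have probability more than $\varepsilon$ under an input distribution. If a one-head model has unnormalized margin above $\gamma$ with probability at least $1-\varepsilon$, then $\gamma<\frac32\|V\|$. In particular, AGK's requirement fails for every $c>1$.*

*Proof.* Let $\bar d$ be the mean of the three decoder vectors. Their mean squared distance from $\bar d$ is $1-\|\bar d\|^2$, so one of them, say $d_a$, has $\|d_a-\bar d\|\le1$. Some input $x$ with label $a$ has margin above $\gamma$. Averaging over the other two labels gives $\gamma<\frac32\langle z(x),d_a-\bar d\rangle\le\frac32\|V\|$. ∎

Normalizing by $\Lambda$ removes this obstruction. For the minimum of a sequence over $[k]$, take orthonormal $e_\sigma=d_\sigma$, $V=I$, and $w(\sigma)=M^{-\sigma}$. Then $\Lambda=1$, and the margin is at least $1-2N/M$ on all inputs of length at most $N$.

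## 3 Margin Thresholds

We begin with one head. For $0<\omega\le\frac12$, put

$$g_\omega=\frac{(c-1)\omega}{1+(c-1)\omega},\qquad\text{so that}\qquad g_{1/2}=\frac{c-1}{c+1}.$$

**Theorem 3.1** (Single-Head Threshold). *Let $c\ge2$ be an integer. Then $\operatorname{Amp}_1(c,g)=c$ if $g\ge\frac{c-1}{c+1}$, and $\operatorname{Amp}_1(c,g)=\infty$ otherwise. For $0<\omega\le\frac12$, the same holds for $\operatorname{Amp}^\omega_1$ with threshold $g_\omega$.*

Taking $\omega=\alpha/N\le\frac12$ gives $g_\omega\le\alpha(1-1/c)/n$. For such models,

$$\Pr[\operatorname{mar}(x)\le0]\le c\cdot\Pr\big[\operatorname{mar}(\tilde x)\le\alpha(1-1/c)/n\big].$$

This is a rigorous one-sided form of AGK's rule of thumb, their equation (5).

For every upper bound, it suffices to fix an input $x$ with $\operatorname{mar}(x)\le0$ and to bound $\Pr[\operatorname{mar}(\tilde x)\le g]$ from below. Fix such an $x$, write $A=A(x)$, and let $j^\dagger\neq f(x)$ be a label attaining the margin. Discard heads with $\Lambda_h=0$, and set

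$$\lambda_h=\frac{\Lambda_h}{\Lambda},\qquad w_{hi}=\frac{w_h(x_i)}{\sum_{k}w_h(x_k)},\qquad y_{hi}=\frac{\langle V_he_{x_i},d_{f(x)}-d_{j^\dagger}\rangle}{\Lambda_h}\in[-1,1].$$

Let $\bar y_h(S)=\sum_{i\in S}w_{hi}y_{hi}\big/\sum_{i\in S}w_{hi}$. For $S\supseteq A$, the subsequence $x_S$ has the same label as $x$. Hence

$$\operatorname{mar}(x_S)\le\sum_h\lambda_h\bar y_h(S),\qquad\text{while}\qquad\sum_h\lambda_h\bar y_h([N])\le0.\tag{1}$$

Let $R$ contain each element of $[N]$ independently with probability $p$. Then $\tilde x$ is distributed as $x_{A\cup R}$.

**Lemma 3.2** (Random Partition). *Let $\mathcal E$ be a family of subsets of $[N]$. If every partition of $[N]$ into $c$ possibly empty classes has a class in $\mathcal E$, then $\Pr[R\in\mathcal E]\ge1/c$.*

*Proof.* Assign each position to a uniformly random class. Each class is distributed as $R$, so a union bound gives $1\le c\Pr[R\in\mathcal E]$. ∎

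*Proof of Theorem 3.1 (upper bound).* Drop the index $h$. Let $\omega_x=\sum_{i\in A}w_i$ and $a=\sum_{i\in A}w_iy_i$. Clearly $a\le\omega_x$, and (1) gives $a\le1-\omega_x$.

Put $L(R)=\sum_{i\in A\cup R}w_i(y_i-g)$, so that $L(R)\le0$ implies $\operatorname{mar}(\tilde x)\le g$. For every partition $R_1,\dots,R_c$,

$$\sum_{k=1}^cL(R_k)=c\,\mathbb E L(R)\le(c-1)\min\{\omega_x,1-\omega_x\}-g\big(1+(c-1)\omega_x\big).$$

The ratio $(c-1)\min\{\omega_x,1-\omega_x\}/(1+(c-1)\omega_x)$ increases on $[0,\frac12]$ and decreases on $[\frac12,1]$. So the right side is nonpositive if $g\ge g_{1/2}$, or if $\omega_x\le\omega$ and $g\ge g_\omega$. Lemma 3.2 finishes the proof. ∎

*Remark.* Corollary 1.2 of arXiv:2612.40513 states that $\Pr[\sum_iu_i(B_i-p)\ge0]\ge p$ for real $u_i$ and independent Bernoulli$(p)$ variables $B_i$ with $p\le3/10$. Using it in place of Lemma 3.2 extends Theorem 3.1 to all rational $c\ge10/3$. Nothing else here relies on that result.

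### 3.1 Extension to Multiple Heads

For $r\in[0,1]$, define

$$G(r)=\frac{(1-p)(1+pr^2)}{(1+pr)^2},\qquad q(r)=1-\frac{1-p}{(1+pr)^2},\qquad I(r)=\operatorname{KL}\big(q(r)\,\|\,p\big),$$

where $\operatorname{KL}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. Since $G'(r)=-2p(1-p)(1-r)/(1+pr)^3$, the function $G$ decreases strictly from $G(0)=\frac{c-1}c$ to $G(1)=\frac{c-1}{c+1}$. For $r>0$ we have $q(r)>p$, and so $I(r)>0$.

**Theorem 3.3** (Multi-Head Thresholds). *Let $c\ge2$ be an integer and $H\ge1$.*

*(a) If $\frac{c-1}c\le g<1$, then $\operatorname{Amp}_H(c,g)=c$.*

*(b) If $g=G(r)$ with $0<r<1$, then*

$$\max\big\{c,\;e^{(H-1)I(r)}\big\}\;\le\;\operatorname{Amp}_H(c,g)\;\le\;\max\Big\{c,\;\exp\Big(H\,I(r)+\frac{62\,(1+H/c)^{3/4}}{(1-r)^2}\Big)\Big\}.$$

*(c) If $g<\frac{c-1}{c+1}$, then $\operatorname{Amp}_H(c,g)=\infty$. Otherwise $\operatorname{Amp}_H(c,g)\le c^H$.*

For fixed $c$ and $r$, part (b) gives $\operatorname{Amp}_H=e^{(I(r)+o(1))H}$. It also locates the number of heads at which the linear bound breaks.

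**Corollary 3.4** (Critical Number of Heads). *Fix $1<\kappa<2$ and $\eta>0$. Let $\rho=3-2\sqrt{2-\kappa}$ and $J=\rho\ln\rho-\rho+1$. For all sufficiently large integers $c$,*

$$\operatorname{Amp}_H\Big(c,1-\frac\kappa c\Big)\quad\begin{cases}=c&\text{if }H\le(1-\eta)\,c\ln c/J,\\[2pt] \ge c^{1+\eta/2}&\text{if }H\ge(1+\eta)\,c\ln c/J.\end{cases}$$

*Proof.* As $c\to\infty$, we have $c(1-G(r))\to2-(1-r)^2$ uniformly in $r$. So the solution of $G(r)=1-\kappa/c$ tends to $1-\sqrt{2-\kappa}$. Then $q(r)/p\to\rho$ and $cI(r)\to J$. Apply part (b), whose error term is $O((\ln c)^{3/4})$ in the first case. ∎

The proof of Theorem 3.3 uses the convex increasing function

$$\varphi(\Delta)=\frac{p\Delta}{1-\Delta+p\Delta},\qquad0\le\Delta\le1.$$

If a head spends a share $\Delta$ of its attention on many light tokens, a restriction reduces that share to about $\varphi(\Delta)$. The tangent to $\varphi$ at $r/(1+r)$ is

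$$\ell_r(\Delta)=\frac{p(1+r)^2\Delta-p(1-p)r^2}{(1+pr)^2}.$$

Substitution gives

$$\ell_r(0)\le0,\qquad\ell_r\Big(\frac r{1+r}\Big)=\frac{pr}{1+pr},\qquad\ell_r\Big(\frac12\Big)=\frac{1-G(r)}2,\qquad\ell_r(1)=q(r).\tag{2}$$

For $T\subseteq[N]$ and $q\ge p$, let $\mathbb E_{T,q}$ denote expectation when the positions in $T$ are kept with probability $q$ and the others with probability $p$, all independently. Write $b(S)=\sum_{i\in S}b_i$.

**Lemma 3.5** (One Position per Head). *Let $b_1,\dots,b_N\ge0$ have sum $\Delta\le1$, and let $Y(S)=b(S)/(1-\Delta+b(S))$, with $0/0=0$. For every $q\in[p,1]$ there is a position $i$ with*

$$\mathbb E_{\{i\},q}\,Y\ge\min\{q\Delta,\varphi(\Delta)\}.$$

*Proof.* We may assume $\Delta>0$. Choose $i^*$ independently of $R$, with $\Pr[i^*=i]=b_i/\Delta$, and put

$$Z=\mathbb E\,\frac1{1-\Delta+b(R\cup\{i^*\})}.$$

Expanding the numerator of $Y(R)$ and conditioning on $i\in R$ gives

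$$\mathbb EY(R)=\sum_{i:\,b_i>0}p\,b_i\,\mathbb E\frac1{1-\Delta+b(R\cup\{i\})}=p\Delta Z.$$

Also $\mathbb EY(R\cup\{i^*\})=1-(1-\Delta)Z$.

We have $Z\ge1$, because $b(\cdot)\le\Delta$. Jensen's inequality gives $\mathbb EY(R)\le\varphi(\Delta)$, and therefore $Z\le1/(1-\Delta+p\Delta)$.

Write $q=p+\xi(1-p)$. Keeping $i^*$ with probability $q$ is the same as adding it to $R$ with probability $\xi$. The resulting expectation of $Y$ is

$$(1-\xi)\,p\Delta Z+\xi\big(1-(1-\Delta)Z\big).$$

This is affine in $Z$. It equals $q\Delta$ at the lower end of the range of $Z$ and $\varphi(\Delta)$ at the upper end, so it is at least their minimum. Some value of $i^*$ does at least as well as the average. ∎

The next bound converts this expectation into a probability. Its proof is in Appendix A.

**Theorem 3.6** (Anti-Concentration Bound). *Let $F$ be a monotone submodular function on subsets of $[N]$ with $F(\emptyset)=0$. Let $|T|\le H$, and let $p\le q<1$ satisfy $\frac{q(1-p)}{p(1-q)}\le\frac72$. If $\mathbb E_{T,q}F\ge(1+\delta)t$ with $t>0$ and $0<\delta\le\frac12$, then*

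$$\Pr[F(R)\ge t]\ge\min\Big\{p,\;\frac{\delta^2}4\exp\Big(-H\operatorname{KL}(q\|p)-\frac{5\sqrt{pH}}\delta\Big)\Big\}.$$

*Proof of Theorem 3.3 (upper bounds).* Put $b_{hi}=w_{hi}(1-y_{hi})/2$ and $\Delta_h=b_h([N])\le1$. Define

$$Y_h(S)=\frac{b_h(S)}{1-\Delta_h+b_h(S)},\qquad F=\sum_h\lambda_hY_h.$$

Each $Y_h$ is a nondecreasing concave function of $b_h(S)$. So $F$ is monotone and submodular, and $F(\emptyset)=0$. By (1),

$$F([N])=\sum_h\lambda_h\Delta_h\ge\tfrac12.$$

Since $w_{hi}\ge b_{hi}$, we have $w_h(S)\le1-\Delta_h+b_h(S)$, where $w_h(S)=\sum_{i\in S}w_{hi}$. Hence $(1-\bar y_h(S))/2=b_h(S)/w_h(S)\ge Y_h(S)$. With (1) and monotonicity, this gives $\operatorname{mar}(\tilde x)\le1-2F(R)$. It therefore suffices to bound $\Pr[F(R)\ge t]$ from below, where $t=(1-g)/2$.

*Part (a).* By subadditivity, every partition into $c$ classes has a class with $F\ge\frac1{2c}\ge t$. Apply Lemma 3.2.

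*Part (c).* Let $g\ge\frac{c-1}{c+1}$. By Lemma 3.2, each event $\{b_h(R)\ge p\Delta_h\}$ has probability at least $p$. These events are increasing, so by the inequality of Harris (1960) they all hold with probability at least $p^H$. In that case, convexity gives $F(R)\ge\sum_h\lambda_h\varphi(\Delta_h)\ge\varphi(\frac12)=\frac1{c+1}\ge t$.

*Part (b).* Put $X=1+H/c$, $r'=r+(1-r)X^{-1/4}\le1$, and $q'=q(r')$. The tangent $\ell_{r'}$ lies below $\varphi$. By (2), it also lies below $\Delta\mapsto q'\Delta$ on $[0,1]$. So Lemma 3.5 gives, for each head, a position $i_h$ with $\mathbb E_{\{i_h\},q'}Y_h\ge\ell_{r'}(\Delta_h)$.

Let $T$ be the set of these positions. Raising further retention probabilities only increases $\mathbb EY_h$, and $\ell_{r'}$ is affine and increasing. Therefore

$$\mathbb E_{T,q'}F\ge\ell_{r'}\Big(\sum_h\lambda_h\Delta_h\Big)\ge\ell_{r'}\Big(\frac12\Big)=t+\frac{G(r)-G(r')}2.$$

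Integrating the formula for $G'$ gives

$$\frac{G(r)-G(r')}2\ge\frac{p(1-p)}{(1+p)^3}\cdot\frac{(1-r)(r'-r)}2.$$

Since $t\le p/(1+p)$ and $p\le\frac12$, we obtain $\mathbb E_{T,q'}F\ge(1+\delta)t$ with $\delta=\frac19(1-r)^2X^{-1/4}$.

For $u\in[0,1]$, the odds ratio of $q(u)$ to $p$ is $1+2u+pu^2\le\frac72$. So Theorem 3.6 applies. The same identity gives

$$\frac{d}{du}I(u)=\frac{2p(1-p)}{(1+pu)^3}\ln(1+2u+pu^2)\le3p,$$

and hence $HI(r')\le HI(r)+3X^{3/4}$. Finally, $\ln(4/\delta^2)\le1.5/\delta$, so

$$\frac{5\sqrt{pH}}\delta+\ln\frac4{\delta^2}\le\frac{59\,X^{3/4}}{(1-r)^2}.$$

Substituting these estimates into Theorem 3.6 proves the upper bound. ∎

### 3.2 Extension to Weakly Attended Anchors

For one head, the threshold $g_\omega$ vanishes as $\omega\to0$. The only obstacle there is that restrictions over-represent the anchors. Several heads have a second obstacle.

**Theorem 3.7** (Weakly Attended Anchors). *Let $c\ge2$ be an integer, $H\ge3$, and $g^*=\frac12(1-1/\sqrt c)$.*

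*(a) If $g<g^*$, then $\operatorname{Amp}^\omega_H(c,g)=\infty$ for every $\omega>0$. The examples give the anchor at most a $1/(N-1)$ share in every head.*

*(b) If $g>g^*$, then $\operatorname{Amp}^\omega_H(c,g)<\infty$ for some $\omega>0$ depending only on $c$ and $g$.*

Thus weak attention to the anchors is not enough to justify AGK's rule of thumb for multi-head models. Part (a) is proved in Section 4.4, and part (b) in Appendix B.

## 4 Examples

We now prove the lower bounds. Heads with zero value matrices can always be added, so an example for $H$ heads also applies to more.

### 4.1 A Common Construction

The alphabet contains a marker $\oplus$ and a filler $\bullet$. Let $f(x)=+$ if $x_1=\oplus$, and $f(x)=-$ otherwise. This task is $1$-sparse, with the first position as its anchor.

Choose values $y:\Sigma\to[-1,1]$ with $\max|y|=1$, positive weights $w_h(\sigma)$, and real coefficients $\lambda_h$ with $\sum_h|\lambda_h|=1$. Take orthonormal vectors $u$ and $(o_\sigma)_{\sigma\in\Sigma}$, fix $0<\tau<1$, and set

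$$e_\sigma=\tau y(\sigma)u+\sqrt{1-\tau^2y(\sigma)^2}\,o_\sigma,\qquad d_\pm=\pm u,\qquad V_h=\lambda_huu^\top.$$

The vectors $e_\sigma$ are linearly independent, so suitable $K_h,Q_h$ realize the chosen weights. On inputs starting with $\oplus$,

$$\operatorname{mar}(x)=\sum_h\lambda_h\frac{\sum_iw_h(x_i)\,y(x_i)}{\sum_iw_h(x_i)}.\tag{3}$$

Here $\Lambda=\tau\cdot2\sum_h\|V_h\|$. Whenever we show below that margins exceed $g$, they do so by a fixed amount independent of $\tau$. Taking $\tau$ near $1$ therefore gives the same lower bounds in AGK's normalization.

In each example $N=m+1$ with $m=cn$, and $\mathcal D_N$ is concentrated on one input with strictly negative margin. AGK also require good performance on a distribution $\mathcal D_n$. We take it to be concentrated on $\oplus\bullet^{n-1}$, which has margin above $g$ in each example.

Let $\pi$ be the fraction of the $m$ non-anchor positions that survive. By Hoeffding's inequality, $|\pi-p|\le\eta$ except with probability $2e^{-2\eta^2m}$.

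### 4.2 One Head

**A single trap.** Let $x=\oplus\,\sigma\,\bullet^{m-1}$. The values of $\oplus,\sigma,\bullet$ are $1,-1,-1$, and their weights are $1,M,\frac1{Mm}$. For large $M$, the margin on $x$ is negative and the anchor's share is at most $\omega$. If the trap $\sigma$ is deleted, the margin is at least $\frac{M-1}{M+1}>g$. So the perturbation fails with probability at most $p$, and the amplification is at least $c$ for every $g<1$.

**Dilution.** Let $0<\omega\le\frac12$, $g<g_\omega$, and $x=\oplus\bullet^m$. For $\omega'<\omega$, take

$$y(\oplus)=1,\quad y(\bullet)=-\frac\omega{1-\omega},\qquad w(\oplus)=\omega',\quad w(\bullet)=\frac{1-\omega'}m.$$

The margin of a restriction is

$$\frac{\omega'-\pi(1-\omega')\,\omega/(1-\omega)}{\omega'+\pi(1-\omega')}.$$

It decreases in $\pi$ and is negative at $\pi=1$. It tends to $g_\omega$ as $(\omega',\pi)\to(\omega,p)$. So for suitable $\omega'$ and $\eta>0$, independent of $m$, it exceeds $g$ whenever $\pi\le p+\eta$. The perturbation thus fails with probability at most $2e^{-2\eta^2m}$, and the amplification is infinite.

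These examples complete Theorem 3.1 and parts (a) and (c) of Theorem 3.3. They also give the lower bound $c$ in part (b).

### 4.3 One Diffuse Head and Many Sharp Heads

Let $H\ge2$, $g=G(r)$, $q=q(r)$, and $t=(1-g)/2$. Take

$$x=\oplus\,\sigma_1\cdots\sigma_{H-1}\,\bullet^{m-H+1},$$

with $y(\oplus)=1$ and all other values $-1$. The heads are as follows.

- Head $H$ has coefficient $\lambda_H=\frac{1+r}2$. It gives weight $1$ to $\oplus$ and weight $(r+\eta)/m$ to every other symbol.
- Each head $h<H$ has coefficient $\frac{1-\lambda_H}{H-1}$. It gives weight $1$ to $\oplus$, weight $M$ to its own trap $\sigma_h$, and weight $\frac1{Mm}$ to every other symbol.

By (3), the margin is $1-2W$, where $W$ is the $\lambda$-weighted share of attention not spent on $\oplus$. The coefficients satisfy $\lambda_H\frac r{1+r}+(1-\lambda_H)=\frac12$. Applying the affine map $\ell_r$ and using (2) gives

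$$\lambda_H\frac{pr}{1+pr}+(1-\lambda_H)\,q=t.\tag{4}$$

On the full input,

$$W\ge\lambda_H\frac{r+\eta}{1+r+\eta}+(1-\lambda_H)\frac M{M+1}.$$

For each $\eta>0$, this exceeds $\frac12$ once $M$ is large, so the model errs on $x$. On a restriction that retains $k$ traps,

$$W\le\lambda_H\frac{\pi(r+\eta)}{1+\pi(r+\eta)}+(1-\lambda_H)\frac k{H-1}+\frac1M.$$

Choose $\eta$ small and then $M$ large. By (4), this bound is below $t$ for all $\pi\le p+\eta$ and all integers $k<q(H-1)$. Letting $m\to\infty$ and applying the Chernoff bound gives

$$\operatorname{Amp}_H(c,g)\ge\frac1{\Pr[\operatorname{Bin}(H-1,p)\ge q(H-1)]}\ge e^{(H-1)I(r)}.$$

This completes Theorem 3.3. ∎

**Other restriction rules.** Consider any rule that keeps the anchor and at most $n$ other positions, chosen without looking at the model. It fares no better on the last two examples. The dilution example passes with certainty, since $\pi\le p$.

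For the multi-head example, let $x$ have $m$ distinct non-anchor symbols, and choose the traps at random among them. For each retained set, $k$ is hypergeometric with mean at most $p(H-1)$, so it obeys the same Chernoff bound (Hoeffding, 1963). Hence some choice of traps makes the failure probability at most $e^{-(H-1)I(r)}$.

### 4.4 Three Heads with a Weakly Attended Anchor

Put $\psi=\frac{\sqrt c-1}{\sqrt c+1}$, so that $g^*=\frac\psi{1+\psi}$. Let $x=\oplus\star\bullet^{m-1}$, with $y(\oplus)=y(\bullet)=1$ and $y(\star)=-1$. Every head weights $\oplus$ and $\bullet$ equally, so the anchor's share is at most $1/m$. The table gives the weights and each head's average of $y$, in the limit $M,m\to\infty$ and $\pi\to p$.

| Head | Coefficient | Weight of $\star$ | Other weights | Full input | $\star$ kept | $\star$ deleted |
|---|---|---|---|---|---|---|
| 1 | $-a_1$ | $1$ | $\sqrt c/m$ | $\psi$ | $-\psi$ | $1$ |
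| 2 | $a_2$ | $M$ | $1/m$ | $-1$ | $-1$ | $1$ |
| 3 | $a_3$ | $1/M$ | $1/m$ | $1$ | $1$ | $1$ |

Fix a small $\eta>0$ with $\eta<g^*-g$, and choose

$$a_1=\frac1{2(1+\psi)},\qquad a_2+a_3=1-a_1,\qquad a_3-a_2=a_1\psi-\eta.$$

These numbers are positive and sum to $1$. The limiting margin is $-\eta$ on the full input, $g^*-\eta$ if $\star$ is kept, and $g^*$ if $\star$ is deleted. So for a large fixed $M$ and all large $m$, the model errs on $x$, while its perturbation fails with probability $e^{-\Omega(m)}$. This proves Theorem 3.7(a). ∎

### 4.5 Two Layers

Consider two causal attention layers, each with one head, no residual connection, and a value matrix of norm $1$. In both layers, $\bot$ attends only to the input positions. The unnormalized margin is at most $2$.

**Proposition 4.1** (No Margin Suffices at Depth Two). *For every $N\ge2$ and $\gamma<2$, some such model errs on $\oplus\bullet^{N-1}$ but has unnormalized margin above $\gamma$ on $\oplus\bullet^k$ for all $0\le k\le N-2$.*

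*Proof.* Use the vectors of Section 4.1 with $y(\oplus)=1$ and $y(\bullet)=-1$. Take $e_\bot$ orthogonal to all of them, and let both value matrices be $uu^\top$. By linear independence, the first-layer weights can be any positive function of the query and key symbols.

In the first layer, position $1$ outputs $\tau u$. Let fillers give weight $1$ to $\oplus$ and weight $M$ to fillers, so that their outputs tend to $-\tau u$ as $M\to\infty$. Let $\bot$ give weight $N-\frac32$ to $\oplus$ and weight $1$ to fillers. Its output is a positive multiple of $u$ if $k\le N-2$, and a negative multiple if $k=N-1$.

Let the second-layer scores be $B$ times the inner products of these outputs. As $B\to\infty$, attention concentrates on position $1$ in the first case and on the fillers in the second. Take $\tau$ near $1$, then $M$ large, then $B$ large. ∎

Here the perturbation fails only when every token survives, which has probability $c^{-(N-1)}$.

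## 5 Conclusion

AGK's linear error bound is optimal, and it extends to any number of heads. Their margin requirement can be relaxed to $\frac{c-1}{c+1}$ for one head and to $\frac{c-1}c$ uniformly over all head counts. Neither value can be lowered, and between them the error factor grows exponentially with the number of heads at the rate $I$.

These are worst-case results for attention-only models, and they do not say which models training finds. We have not determined the threshold of Theorem 3.7 for exactly two heads, or the growth rate in $H$ at the endpoint $g=\frac{c-1}{c+1}$. By Proposition 4.1, a guarantee for deeper models needs a hypothesis beyond the output margin and the value norms.

## A Proof of Theorem 3.6

If $F(\{i\})\ge t$ for some $i$, then $\Pr[F(R)\ge t]\ge\Pr[i\in R]=p$. Otherwise, by submodularity, every marginal increment of $F$ is less than $t$.

Let $\nu$ be the product measure defining $\mathbb E_{T,q}$, and let $\mu=\mathbb E_\nu F$. Submodularity also gives $\sum_{i\in S}\big(F(S)-F(S\setminus\{i\})\big)\le F(S)$. The Efron–Stein inequality (Boucheron et al., 2013, Chapter 3) therefore yields

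$$\operatorname{Var}_\nu F\le\mathbb E_\nu\sum_{i\in S}\big(F(S)-F(S\setminus\{i\})\big)^2\le t\mu.$$

By Cantelli's inequality and $\mu\ge(1+\delta)t$,

$$\nu[F\ge t]\ge\frac{(\mu-t)^2}{(\mu-t)^2+t\mu}\ge\frac{\delta^2}{\delta^2+\delta+1}\ge\frac{\delta^2}2.$$

Let $L(S)=\ln(\nu[S]/\Pr[R=S])$. Under $\nu$, this is a sum of $|T|$ independent terms, and its mean is at most $H\operatorname{KL}(q\|p)$. The bound on the odds ratio gives $q\le\frac72p$, and so

$$\operatorname{Var}_\nu L\le Hq\,\big(\ln\tfrac72\big)^2\le6pH.$$

Put $L_0=H\operatorname{KL}(q\|p)+5\sqrt{pH}/\delta$. Chebyshev's inequality gives $\nu[L>L_0]\le\delta^2/4$. Hence

$$\Pr[F(R)\ge t]\ge e^{-L_0}\,\nu[F\ge t,\ L\le L_0]\ge\frac{\delta^2}4e^{-L_0}.\qquad∎$$

## B Proof of Theorem 3.7(b)

We use the notation of Section 3, and $\psi$ from Section 4.4. Set

$$\eta=\frac{g-g^*}6,\qquad\omega=p\eta^2,\qquad\theta=\frac{\omega^2}{4H}.$$

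Let $T$ be the set of non-anchor positions with $w_{hi}>\theta$ for some $h$, so that $|T|\le H/\theta$. Let $U=[N]\setminus(A\cup T)$ and $R'=R\cap U$.

Each of the $2H$ sums $\sum_{i\in R'}w_{hi}$ and $\sum_{i\in R'}w_{hi}y_{hi}$ has variance at most $\theta$. By Chebyshev's inequality, with probability at least $\frac12$ all of them are within $\omega$ of their means. Fix such an $R'$, and put $S_1=A\cup T\cup R'$ and $S_0=A\cup R'$. We claim that for every head,

$$\bar y_h(S_1)+\psi\,\bar y_h(S_0)\le\bar y_h([N])+\psi+6\eta.\tag{5}$$

We use an elementary estimate. If $b,b'>0$, $|a|\le b$, and $|a-a'|,|b-b'|\le e$, then $|a/b-a'/b'|\le2e/b'$.

Let $\mu=w_h(U)$, let $v=\bar y_h(U)$ (or $0$ if $U$ is empty), and let $v'=\bar y_h(A\cup T)$. Then $\bar y_h([N])=(1-\mu)v'+\mu v$. Replacing the sums over $R'$ by their means turns $\bar y_h(S_1)$ into $(1-\varphi(\mu))v'+\varphi(\mu)v$, a ratio whose denominator is at least $p$. Therefore

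$$\bar y_h(S_1)\le\bar y_h([N])+(\mu-\varphi(\mu))(1-v)+2\eta^2.$$

Moreover $0\le\mu-\varphi(\mu)\le\min\{\mu,\psi\}$, since the maximum of $\mu-\varphi(\mu)$ is $\psi$, attained at $\mu/(1-\mu)=\sqrt c$. There are two cases.

1. If $\mu\le\eta$, then $(\mu-\varphi(\mu))(1-v)\le2\eta$ and $\bar y_h(S_0)\le1$. This gives (5).

2. If $\mu>\eta$, the numerator and denominator of $\bar y_h(S_0)$ are within $2\omega$ of $p\mu v$ and $p\mu$, because the anchors have total weight at most $\omega$. So $\bar y_h(S_0)\le v+4\eta$. Together with $(\mu-\varphi(\mu))(1-v)\le\psi(1-v)$, this gives (5).

Averaging (5) with weights $\lambda_h$ and using (1), we get

$$\operatorname{mar}(x_{S_1})+\psi\operatorname{mar}(x_{S_0})\le\psi+6\eta.$$

So one of the two restrictions has margin at most $\frac\psi{1+\psi}+6\eta=g$. The events $R\cap T=T$ and $R\cap T=\emptyset$ are independent of $R'$, and each has probability at least $p^{|T|}$. Hence $\Pr[\operatorname{mar}(\tilde x)\le g]\ge\frac12p^{H/\theta}$, and $\operatorname{Amp}^\omega_H(c,g)\le2c^{H/\theta}<\infty$. ∎
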